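# THE ATTAINABLE RESOLUTION OF PHASE-CODED SPIKING NEURONS: FROM UNIFORM GRIDS TO THE PRICE OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking large language models (LLMs) often encode an activation with a phase-coded neuron whose thresholds, resets and output weights can be learned. Such a neuron has $2^T$ codes after $T$ time steps, which suggests that learning could turn it into a $T$-bit quantizer fitted to the activation distribution. We ask how many bits the best such neuron delivers. For light-tailed activations, we prove that learning all parameters is asymptotically no better than tuning the range of a uniform grid. The optimal Gaussian error is $(1+o(1))\frac{4\ln2}{3}T4^{-T}$, which exceeds that of a free codebook by an unbounded factor. Outliers behave differently: one bit of outlier precision costs asymptotically exactly $\log_32\approx0.63$ time steps. A schedule of nearly equal pairs of resets attains this price, and a sharp inequality valid for every neuron shows that it cannot be lowered. For power-law tails of index $\alpha>2$, learning improves the error exponent when $\alpha<\log_29$ and cannot improve it when $\alpha\ge\log_236$. All lower bounds on the error remain valid for an arbitrary decoder.

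## 1 INTRODUCTION

ANN-to-SNN conversion replaces real activations by short spike trains. The few-spikes neuron of Stöckl & Maass (2021) does so with a threshold, a reset and an output weight that change at every step. Recent spiking LLMs fit these parameters to activation statistics (Zheng et al., 2026) or send outliers to a separate neuron (Chen et al., 2026).

Anonymous (2027) makes *neuron resolution* the central quantity in forward-only fine-tuning. That work bounds the error of zeroth-order SGD in terms of squared conversion errors. For phase coding with learnable bases, it identifies resolution with $T$ by counting the $2^T$ spike codes. However, conversion error depends on where the codes can be placed. All inputs meet the same threshold and reset at a given step, whatever spikes they have already produced. It is therefore unclear whether a neuron can be precise where activations are common and coarse where they are rare.

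We study the smallest conversion error over all parameter choices. Classical quantization theory places it between the errors of a free codebook (Panter & Dite, 1951) and a uniform grid (Hui & Neuhoff, 2001). These differ by a factor of order $T$ for Gaussian inputs and by an exponential factor for power laws. To our knowledge, no sharper asymptotic bounds were known. This paper proves three results.

- **Light tails.** We find the optimal error with its leading constant for bounded, Gaussian, Laplace and stretched-exponential inputs. A rescaled base-2 schedule attains it.
- **Outliers.** We prove a sharp trade-off between the fine and coarse cells of any neuron. It determines the optimal error exponent for a bulk with rare outliers.
- **Power laws.** We show that the uniform exponent is optimal for $\alpha\ge\log_236\approx5.17$ and is beaten for $\alpha<\log_29\approx3.17$.

## 2 PRELIMINARIES

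### 2.1 Phase Weight Spike Coding

A *neuron* with $T$ steps receives $V_1=x\in\mathbb R$ and computes

$$q_\tau=\mathbb I\{V_\tau\ge\vartheta_\tau\},\qquad V_{\tau+1}=V_\tau-r_\tau q_\tau,\qquad \hat x=w_0+\sum_{\tau=1}^Tw_\tau q_\tau. \tag{1}$$

These are the dynamics in Equation 4 of Anonymous (2027). We allow signed inputs, an offset $w_0$, and arbitrary real $\vartheta_\tau,r_\tau,w_\tau$. Schedules with learnable bases are a special case.

**Cells.** A *cell at time $t$* is a nonempty set of all inputs sharing one prefix $(q_1,\dots,q_t)$. It is a half-open interval, possibly unbounded, on which $x\mapsto V_{t+1}$ is a translation. Consequently, the spike code is lexicographically nondecreasing in $x$. Cells are taken at time $T$ unless stated otherwise.

### 2.2 Conversion Error and Attainable Resolution

We write $\log=\log_2$ and $c:=\log_32$. For an activation density $p$, define

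$$D_T(p):=\inf_{\vartheta,r,w}\int(x-\hat x)^2p(x)\,dx,\qquad \operatorname{Res}_T(p):=-\tfrac12\log D_T(p). \tag{2}$$

Thus $\operatorname{Res}_T$ measures attainable resolution in bits.

**Free codebooks.** If $p$ has a finite moment of some order above two, the best quantizer with $2^T$ unrestricted levels has error $(1+o(1))\frac1{12}(\int p^{1/3})^34^{-T}$ (Bucklew & Wise, 1982). Its resolution is $T-O(1)$.

## 3 ATTAINABLE RESOLUTION ACROSS ACTIVATION DISTRIBUTIONS

### 3.1 Problem Setup

Intervals have the form $[y,y')$ unless written otherwise, and $|\cdot|$ denotes Lebesgue measure. The *effective step* of a neuron on a bounded interval $I$ is

$$e(I):=\Big(\frac{12}{|I|}\int_I(x-\hat x)^2dx\Big)^{1/2}.$$

For a uniform grid on $I$, this is the grid spacing. If $\hat x$ takes at most $N$ values on a bounded measurable set $E$, then

$$12\int_E(x-\hat x)^2dx\ge|E|^3/N^2. \tag{3}$$

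Indeed, a level set of measure $\mu$ contributes at least $\mu^3$ to the left side, and $\mu^3$ is convex. Our lower bounds use the decoder only through Equation 3. They therefore hold when $\hat x$ is any function of the spike code.

### 3.2 Theoretical Analysis

A uniform grid with spacing $e(I)$ covers a range of length $2^Te(I)$. The first lemma shows that a neuron with this accuracy on $I$ resolves very few bits on a slightly longer range, unless that range is vastly longer than $I$.

**Lemma 3.1 (Rigidity of the covered range).** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds for every neuron with $T\ge2$ steps. If bounded intervals $I,J$ satisfy $|J|\ge(1+\epsilon)2^Te(I)$, then*

$$\log\frac{|J|}{e(J)}\le C_\epsilon\Big(1+\log\frac{|J|}{|I|}\Big)\log T.$$

**Theorem 3.1 (Light tails).** *Suppose that one of the following holds.*

*(a) The density $p$ is continuous and positive on an open interval of finite length $L$ and vanishes elsewhere. Set $L_T=L$.*

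*(b) The density $p$ is continuous and positive on $\mathbb R$, and $\ln(1/p(x))\sim|x/s|^\nu$ as $|x|\to\infty$ for some $s,\nu>0$. Set $L_T=2s(2T\ln2)^{1/\nu}$.*

*Then*

$$D_T(p)=(1+o(1))\frac{L_T^2}{12}4^{-T},$$

*and uniform grids attain this value.*

In case (a), the shape of $p$ has no effect on the leading term. For the standard Gaussian, $4^TD_T\sim\frac{4\ln2}{3}T$, whereas a free codebook gives the constant $\sqrt3\pi/2$. For the Laplace density $\frac12e^{-|x|}$, the corresponding values are $\frac43(\ln2)^2T^2$ and $9$.

Widely separated scales obey a different constraint. For $\sigma>0$, let $A_\sigma$ be the largest number of cells meeting an interval of length $\sigma$. Let $B_\sigma$ be the number of cells longer than $2\sigma$.

**Theorem 3.2 (Two-scale inequality).** *Every neuron with $T$ steps satisfies, for every $\sigma>0$,*

$$A_\sigma\,(B_\sigma/2)^{c}\le2^T. \tag{4}$$

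*Conversely, for all integers $0\le k\le l$, some neuron with $T=l+k$ steps has $A_\sigma\ge2^l$ and $B_\sigma\ge3^k$ for some $\sigma$. For this neuron, $A_\sigma B_\sigma^c\ge2^T$.*

Counting codes gives only $A_\sigma+B_\sigma\le2^T+2$. Equation 4 replaces this sum by a product, so a neuron cannot simply divide its codes between two scales.

To express the trade-off in terms of error, consider a bulk with rare outliers:

$$p_{R,g}=(1-\zeta)\operatorname{Unif}[-1,1]+\zeta\operatorname{Unif}[-R,R],\qquad \zeta=4^{-g}R^{-2}.$$

Discarding the outliers incurs error of order $4^{-g}$. At $g=0$, they carry a constant fraction of the variance.

**Theorem 3.3 (The price of outliers).** *Uniformly over $T\ge1$, $R\ge2$ and $0\le g\le T$,*

$$\operatorname{Res}_T(p_{R,g})=\max\Big\{T-\log R,\ \frac{T+cg}{1+c}\Big\}+O(\sqrt T).$$

The first term comes from one grid covering all inputs. The second solves $T=\beta+c(\beta-g)$: each of the $\beta$ bulk bits costs one step, and each of the $\beta-g$ outlier bits costs $c$ steps.

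For example, take $g=0$ and $R\ge2^T$. A uniform grid delivers $O(1)$ bits and a free codebook delivers $T-O(1)$. The best neuron delivers $T\log_63+O(\sqrt T)\approx0.613\,T$, however large the outliers are.

**Theorem 3.4 (Power-law tails).** *Let $p(x)\asymp(1+|x|)^{-\alpha-1}$ with $\alpha>2$. The best uniform grid has resolution $(1-2/\alpha)T+O(1)$, and*

$$\Big(1-\frac2\alpha\Big)\max\Big\{1,\ \frac12+\frac{\log3}{\alpha}\Big\}T-O(1)\le\operatorname{Res}_T(p)\le\max\Big\{1-\frac2\alpha,\ \log_63\Big\}T+O(T^{2/3}).$$

*In particular, $\operatorname{Res}_T(p)/T\to1-2/\alpha$ if $\alpha\ge\log36$. If $\alpha<\log9$, the best neuron has exponentially smaller error than every uniform grid.*

For Student's $t$ distribution, learning thus improves the exponent at three degrees of freedom and cannot improve it at six. For every $\alpha$, a constant fraction of the nominal $T$ bits is unattainable. Appendix B contains the proofs.

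## 4 TWO-MOVE FRAMEWORK: SERVING BULK AND OUTLIERS WITH ONE MEMBRANE

### 4.1 Framework Overview

Given radii $\rho_1,\dots,\rho_T>0$, set

$$r_\tau=w_\tau=2\rho_\tau,\qquad\vartheta_1=0,\qquad\vartheta_{\tau+1}=\vartheta_\tau-\rho_\tau,\qquad w_0=\vartheta_{T+1}.$$

The distance $y_\tau=|V_\tau-\vartheta_\tau|$ then satisfies

$$y_1=|x|,\qquad y_{\tau+1}=|y_\tau-\rho_\tau|,\qquad y_{T+1}=|x-\hat x|.$$

This is a foldable quantizer in the sense of Pouransari et al. (2020). The radii $\rho_\tau=S2^{-\tau}$ give the uniform grid on $[-S,S]$. Our schedule also uses pairs of nearly equal large radii. They act on outliers through their size and on the bulk through their difference.

### 4.2 The Paired Schedule

**Lemma 4.1 (Paired resets).** *Let $0<s\le S$, and let $0\le k\le l$ be integers. Some neuron with $l+k$ steps satisfies*

$$|x-\hat x|\le\begin{cases}s2^{-l},&|x|\le s,\\ \max\{s2^{-l},S3^{-k}\},&|x|\le S,\\ |x|,&|x|>S.\end{cases}$$

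*Proof.* We track bounds $(s,S)$ on $y_\tau$ for the first two classes of inputs. A *single move* uses the radius $s/2$ and replaces $(s,S)$ by $(s/2,S)$.

A *double move* uses $\rho=\rho'+s/2$ followed by $\rho'=\max\{S/3,s/2\}$. It sends $y\le\rho$ to $|y-s/2|$, and it sends $y\ge\rho$ to $|y-\rho-\rho'|$. Since $s\le\rho$ and $S\le\rho+2\rho'$, the new bounds are $(s/2,\rho')$.

Perform $l-k$ single moves and then $k$ double moves. This gives the first two bounds. The third holds because $|y-\rho|\le\max\{y,\rho\}$ and no radius exceeds the initial $S$. □

Unused steps can be filled with $r_\tau=w_\tau=0$.

## 5 CONCLUSION

The number of spike codes can greatly overstate the resolution of a phase-coded neuron, and no decoder repairs the loss. Under light tails, only the range is worth learning asymptotically. With distant outliers, paired resets attain the optimal exponent. These results concern one membrane and, apart from the finite-$T$ inequalities, large $T$. They leave room for constant-factor gains at small $T$. We have not determined the optimal power-law exponent for $\alpha<\log36$. In particular, whether learning improves it for $\log9\le\alpha<\log36$ remains open.

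## APPENDIX

## A RELATED WORKS

**Phase-coded neurons.** Stöckl & Maass (2021) introduced the dynamics and observed that a base-2 schedule implements a uniform grid. Wang et al. (2025) give upper bounds with terms of order $1/T$ for fitting activation functions. Zheng et al. (2026) learn distribution-aware schedules, and Chen et al. (2026) gate between two sub-neurons for normal values and outliers. Theorem 3.3 quantifies the loss when one binary neuron must serve both.

**High-resolution quantization.** The asymptotics of the best uniform grid are due to Hui & Neuhoff (2001). The new part of Theorem 3.1 is the matching lower bound over all neurons. Equation 1 is a sequential multistage quantizer with one bit per stage. It is a classical observation that a shared later stage fits unequal earlier cells poorly (see Gray & Neuhoff, 1998). Pouransari et al. (2020) solve the two-bit foldable problem and use a greedy rule for more bits. Our bounds apply to the jointly optimal choice of all stages.

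**Combinatorial ideas.** Jain et al. (2021) compare the concentration of subset sums with the number of distinct sums. Equation 4 is an analogue for the cells of a sequential encoder. Their example with repeated weights shows that the corresponding exponent for arbitrary subset sums cannot exceed $1/2$. With two repetitions, it has the same factors 2 and 3 as our double move. Constraining codes through the itineraries on the two sides of a threshold is an idea from kneading theory (Hubbard & Sparrow, 1990).

## B PROOFS FOR THE RESOLUTION ANALYSIS

### B.1 Rigidity of the covered range

*Proof of Lemma 3.1.* Let $\kappa=(1+\epsilon)^{-1/3}$ and $\sigma_\tau=\kappa|J|2^{-\tau}$. Then $e(I)\le\kappa^3|J|2^{-T}$, and Equation 3 gives $|I|<|J|$. Call a step $\tau<T$ *regular* if

$$|\vartheta_\tau-\vartheta_{\tau+1}|\le\sigma_{\tau+1}\quad\text{and}\quad|\vartheta_\tau-r_\tau-\vartheta_{\tau+1}|\le\sigma_{\tau+1}.$$

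Let $M$ count the irregular steps $\tau<T$.

**Few steps are irregular.** A *piece at time $t$* is a nonempty intersection of $I$ with a cell at time $t$. It is *short* if its length is at most $\kappa\sigma_t$. It is *alive* if it and all its ancestors are short.

A piece at time $t$ has at most $2^{T-t}$ final codes. If it is not short, Equation 3 shows that its effective step exceeds $\kappa^2|J|2^{-T}\ge e(I)/\kappa$. The pieces at which shortness first fails are disjoint, so their total length is at most $\kappa^2|I|$.

Let $\Sigma_t$ be the sum of $|P|^{1/2}$ over alive pieces $P$ at time $t$. Then

$$\Sigma_0\le|I|^{1/2},\qquad\Sigma_{t+1}\le\sqrt2\,\Sigma_t,\qquad\Sigma_T\ge(1-\kappa^2)|I|\,(2^T/|J|)^{1/2}. \tag{5}$$

Suppose $\tau$ is irregular and $P$ is alive at time $\tau-1$, so that $|P|\le4\kappa\sigma_{\tau+1}$. If $P$ has four grandchildren, the middle two have lengths $\vartheta_\tau-\vartheta_{\tau+1}$ and $\vartheta_{\tau+1}+r_\tau-\vartheta_\tau$. One of them is therefore longer than $|P|/(4\kappa)$. If $P$ has fewer grandchildren, one has length at least $|P|/3$.

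In both cases, the proportions are bounded away from four equal parts. Strict concavity of the square root gives $\Sigma_{\tau+1}\le2(1-\delta)\Sigma_{\tau-1}$ for some $\delta=\delta(\epsilon)>0$. At least $M/2$ irregular steps have the same parity, and their pairs $\{\tau,\tau+1\}$ are disjoint. Equation 5 now yields

$$(1-\delta)^{M/2}\ge(1-\kappa^2)(|I|/|J|)^{1/2},\qquad\text{so}\qquad M=O_\epsilon\big(1+\log(|J|/|I|)\big). \tag{6}$$

**Many inputs avoid all late thresholds.** Let $N_\tau=\{x:|V_\tau(x)-\vartheta_\tau|\le\sigma_\tau\}$. Each cell at time $\tau-1$ contributes at most $2\sigma_\tau$ to its measure, so $|N_\tau|\le\kappa|J|$. A regular step changes $V_\tau-\vartheta_\tau$ by at most $\sigma_\tau/2$. Hence

$$\tau\text{ regular and }x\notin N_\tau\quad\Longrightarrow\quad x\notin N_{\tau+1}\text{ and }q_{\tau+1}(x)=q_\tau(x). \tag{7}$$

Put $n=\lceil\log(2T/(1-\kappa))\rceil$. If $T\le(M+1)n$, the lemma follows from Equation 6 and $e(J)\ge|J|2^{-T}$. Otherwise there is $t\le Mn+1$ such that the steps $t,\dots,t+n-1$ are all regular.

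By Equation 7, inputs outside $N_t$ avoid $N_t,\dots,N_{t+n}$ and have $q_t=\dots=q_{t+n}$. For $\tau>t+n$, they occupy at most $2^{\tau-1-n}$ cells at time $\tau-1$. Thus $|N_\tau\setminus N_t|\le2^{-n}|J|$, and the set $E=J\setminus\bigcup_{\tau\ge t}N_\tau$ has measure at least $(1-\kappa)|J|/2$.

On $E$, the spike value after time $t$ can change only across an irregular step. So $E$ has at most $2^{t+M}$ codes, and Equation 3 gives

$$e(J)\ge\big((1-\kappa)/2\big)^{3/2}\,|J|\,2^{-t-M}.$$

Equation 6 and $t\le Mn+1$ finish the proof. □

### B.2 Light tails

*Proof of Theorem 3.1.* Fix $\epsilon\in(0,1)$. For the upper bound, use the uniform grid on the support in case (a). In case (b), use it on the centered interval of length $(1+\epsilon)L_T$. The spacing $\Delta$ tends to zero. Within the grid, the squared error is $\Delta^2$ times a rescaled periodic function of mean $1/12$. By the Riemann–Lebesgue lemma for periodic functions, it contributes at most $(1+o(1))\Delta^2/12$. In case (b), inputs outside the grid contribute $4^{-(1+\epsilon)^\nu T+o(T)}$, which is negligible.

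For the lower bound, suppose that for infinitely many $T$ some neuron has error $D\le(1+\epsilon)^{-6}L_T^24^{-T}/12$. Fix a step function $0\le p_0\le p$, supported on finitely many disjoint bounded intervals and constant on each, with $\int p_0\ge(1+\epsilon)^{-2}$. One of these intervals $I$ satisfies $e(I)^2\le12(1+\epsilon)^2D$. Hence $2^Te(I)\le(1+\epsilon)^{-2}L_T$.

Let $J$ have length $L_T/(1+\epsilon)$ and the same center as the grid above. Lemma 3.1 gives $e(J)\ge2^{-O(\log^2T)}$. In both cases, $p\ge4^{-(1-\delta)T}$ on $J$ for some fixed $\delta>0$ and all large $T$. Therefore $D\ge4^{-(1-\delta)T}2^{-O(\log^2T)}$, a contradiction. Letting $\epsilon\to0$ proves the theorem. □

### B.3 A recursion inequality

**Lemma B.1.** *Let $a_0=b_0=1$ and $u_0=v_0=0$. For each $m\ge1$, choose indices $0\le i(m),j(m)<m$ and set*

$$a_m=a_{i(m)}+a_{j(m)},\quad v_m=b_{m-1}-u_{i(m)},\quad u_m=b_{m-1}-v_{j(m)},\quad b_m=u_m+v_m. \tag{8}$$

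*Then $a_mb_m^c\le2^{m+c}$ for all $m$.*

*Proof.* Induction shows that $u$ and $v$ are nondecreasing and that $b_{m-1}\le b_m\le2b_{m-1}$. For $m\ge2$, the increment $v_m-v_{m-1}$ is at most $u_{m-1}\le u_m$, and it is also at most $v_m$. By symmetry, and since $u_1=v_1=1$,

$$u_m-u_{m-1}\le b_m/2,\qquad v_m-v_{m-1}\le b_m/2\qquad(m\ge1). \tag{9}$$

We prove the following statements together, for all $i,j,k\le n$:

$$\begin{aligned}
(\mathrm P_n)&\qquad(a_i+a_j)(2b_n-u_i-v_j)^c\le2^{n+1+c},\\
(\mathrm Q_n)&\qquad(a_i+a_j+a_k)(3b_n-2u_i-v_j-v_k)^c\le2^{n+2+c}.
\end{aligned}$$

Statement $\mathrm Q_n$ also includes its mirror image with $u$ and $v$ exchanged, whose proof is symmetric. Taking $i=j=m$ in $\mathrm P_m$ gives the lemma. Statement $\mathrm P_0$ is an equality, and $\mathrm Q_0$ is the true inequality $6\le4\cdot2^c$. Below we use $3^c=2$ repeatedly.

**From $\mathrm P_n$ and $\mathrm Q_n$ to $\mathrm P_{n+1}$.** If $i,j\le n$, then $w=u_i+v_j\le b_n$. Hence $2b_{n+1}-w\le4b_n-w\le3(2b_n-w)$, and $\mathrm P_n$ suffices. If $i=j=n+1$, the claim is $\mathrm P_n$ for the pair $(i(n+1),j(n+1))$. If $i=n+1$ and $j\le n$, substituting Equation 8 gives $\mathrm Q_n$ for the triple $(i(n+1),j(n+1),j)$. The remaining case is its mirror image.

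**From $\mathrm P_0,\dots,\mathrm P_n$ and $\mathrm Q_{n-1}$ to $\mathrm Q_n$, for $n\ge1$.** *Normalize at time $n$* by dividing all $u,v,b$ by $b_n$ and all $a$ by $2^{n+1+c}b_n^{-c}$. The right side of $\mathrm P_m$ becomes $2^{m-n}$. Since $b_m\ge2^{m-n}$, we obtain $a_m\le\frac12\,2^{-(1-c)(n-m)}$. In particular,

$$a_n\le0.5,\qquad a_{n-1}\le0.388,\qquad a_m\le0.3\quad(m\le n-2). \tag{10}$$

We may assume $j\le k$. Put

$$X=2-u_i-v_j\in[1,2],\qquad Z=3-2u_i-v_j-v_k\le2X-1,\qquad F=(a_i+a_j+a_k)Z^c.$$

We must show $F\le2$. By $\mathrm P_n$,

$$F\le(Z/X)^c+a_kZ^c. \tag{11}$$

If $X\le3/2$, this is at most $(4/3)^c+2^c/2<1.98$. Assume from now on that $X>3/2$.

*Case 1: $i,j<n$.* Let $y=X-1\in(1/2,1]$. Statement $\mathrm P_{n-1}$ and $2b_{n-1}\ge1$ give $a_i+a_j\le y^{-c}/2$. By concavity,

$$F\le\tfrac12(2+1/y)^c+\tfrac12(2y+1)^c\le\Big(\frac{3+1/y+2y}{2}\Big)^c\le3^c=2.$$

*Case 2: $i=n$.* Here $Z=X+v_n-v_k$, and we apply Equations 9–11.

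- If $k=n$, then $Z=X$ and $F\le1+2^c/2<1.78$.
- If $k=n-1$, then $Z\le X+1/2$ and $F\le(4/3)^c+0.388\,(5/2)^c<1.90$.
- If $k\le n-2$, then $F\le(3/2)^c+0.3\cdot3^c<1.90$.

*Case 3: $i<n$ and $j=k=n$.* Now $u_n-u_i>b_n/2$, so Equation 9 forces $i\le n-2$. For this case, normalize at time $n-1$ instead. Equation 10 then holds with $n-1$ in place of $n$. Write $f=i(n)$ and $h=j(n)$, and put

$$W=b_n=2-u_f-v_h\in[1,2],\qquad y=u_n-u_i=1-u_i-v_h\in(W/2,1].$$

The claim becomes

$$F':=(a_i+2a_f+2a_h)(W+2y)^c\le4.$$

Suppose first that $h\le n-2$. Statements $\mathrm P_{n-2}$ and $\mathrm P_{n-1}$ give $a_i+a_h\le y^{-c}/2$ and $a_f+a_h\le W^{-c}$. Also $a_f\le1/2$. Adding these bounds and using concavity with weights $\frac14,\frac12,\frac14$ gives

$$F'\le2(G/4)^c,\qquad G:=(W+2y)(1/y+2/W+1).$$

The function $G$ is convex in $y$. It equals $8+2W$ at $y=W/2$ and $6+2W+4/W$ at $y=1$. Both values are at most $12$, so $F'\le4$.

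Suppose finally that $h=n-1$. Statement $\mathrm Q_{n-1}$ for $(i,h,h)$ reads $(a_i+2a_h)(1+2y)^c\le2$. Since $W/2<y\le1$,

$$F'\le2\Big(\frac{2W}{W+1}\Big)^c+2a_f(W+2)^c,\qquad W=1+u_{n-1}-u_f.$$

Equations 9 and 10 give the following bounds.

| Index $f$ | $W$ at most | $a_f$ at most | $F'$ at most |
|---|---|---|---|
| $n-1$ | $1$ | $0.5$ | $2+3^c=4$ |
| $n-2$ | $3/2$ | $0.388$ | $3.96$ |
| $\le n-3$ | $2$ | $0.3$ | $3.84$ |

This completes the induction. □

### B.4 The two-scale inequality

*Proof of Theorem 3.2.* Let $\mathcal N_m$ be the neuron formed by the last $m$ steps. Write $t_m$ for its first threshold and $z_m\cdots z_1$ for its code, so that indices decrease with time. Define

$$H_m^-=[t_m-\sigma,t_m),\qquad H_m^+=[t_m,t_m+\sigma).$$

Let $i^*(m)$ be the largest $i<m$ for which the bit $z_i$ of $\mathcal N_m$ is nonconstant on $H_m^-$, or $0$ if there is none. Define $j^*(m)$ in the same way from $H_m^+$. Recursively choose $i(m)\le i^*(m)$ and $j(m)\le j^*(m)$ to maximize $a_{i(m)}$ and $a_{j(m)}$, and define the sequences by Equation 8.

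**Fine cells.** We claim that an interval of length $\sigma$ meets at most $\max_{k\le m}a_k$ cells of $\mathcal N_m$. This is clear for $m=0$. If the interval lies on one side of $t_m$, it enters $\mathcal N_{m-1}$ as a translate, and induction applies. Otherwise it lies in $H_m^-\cup H_m^+$. These two intervals enter $\mathcal N_{i^*(m)}$ and $\mathcal N_{j^*(m)}$ as translates. By induction, they meet at most $a_{i(m)}+a_{j(m)}=a_m$ cells in total. Thus $A_\sigma\le a_k$ for some $k\le T$.

**Coarse cells.** Call a word *admissible* if, at every index $m$ that it contains,

$$z_m\cdots z_{i(m)}\ne01\cdots1\ \text{ when }i(m)\ge1,\qquad z_m\cdots z_{j(m)}\ne10\cdots0\ \text{ when }j(m)\ge1.$$

A cell longer than $2\sigma$ contains some $[x-\sigma,x+\sigma]$. The potential with which $x$ enters $\mathcal N_m$ therefore lies below all of $H_m^-$ or above all of $H_m^+$.

In the first case $z_m=0$, so only the first restriction needs checking. If $i(m)\ge1$, some point of $H_m^-$ has $z_{i^*(m)}=0$. Lexicographic monotonicity then shows that the code of $x$ has $z_m\cdots z_{i^*(m)}\ne01\cdots1$. The restriction follows because $i(m)\le i^*(m)$. The second case is symmetric. Hence every cell longer than $2\sigma$ has an admissible code.

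We next show by induction that $v_m$ and $u_m$ count the admissible words of length $m$ beginning with $0$ and $1$, respectively. Repeating the first letter of an admissible word preserves admissibility. So for $1\le i<m$, exactly $u_i$ admissible words of length $m-1$ have $z_{m-1}=\dots=z_i=1$. A leading $0$ can thus be added to exactly $b_{m-1}-u_{i(m)}$ admissible words, also when $i(m)=0$. The count for a leading $1$ is symmetric.

It follows that $B_\sigma\le b_T\le2^{T-k}b_k$. Lemma B.1 gives

$$A_\sigma B_\sigma^c\le2^{c(T-k)}a_kb_k^c\le2^{T+c}.$$

**Sharpness.** Apply Lemma 4.1 with $s=1$ and $S$ large, and take $\sigma=2$. A cell meets $[-1,1)$ in length at most $2^{1-l}$, so $A_\sigma\ge2^l$. A cell meets $[-S,S)$ in length at most $2S3^{-k}$. Cells of length at most $4$ cover at most $2^{T+2}$ in total. Thus $B_\sigma\ge3^k(1-2^{T+1}/S)$, and integrality gives $B_\sigma\ge3^k$ for large $S$. □

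### B.5 From cell counts to conversion error

Two ranges of inputs may be refined at different scales for a while and later at the same scale. The next lemma accounts for this.

**Lemma B.2.** *For a neuron with $T$ steps and bounded intervals $I_0,\dots,I_m$, put $\lambda_j=\log|I_j|$ and $\eta_j=\log e(I_j)$. For every integer $n\ge1$,*

$$T+4\lceil T/n\rceil+m(n+3)\ge\min\Big\{\lambda_m-\eta_0,\ \min_{0\le j<m}\big[\lambda_j-\eta_0+c(\lambda_{j+1}-\eta_{j+1})\big]\Big\}.$$

*Proof.* Divide the steps into $K=\lceil T/n\rceil$ consecutive blocks of lengths $n_k\le n$.

**One path in each interval.** We construct $I_j=P_j^0\supset\dots\supset P_j^K$. Block $k$ cuts $P_j^{k-1}$ into at most $2^{n_k}$ children. By Markov's inequality, the children $P$ with $e(P)^2\le2e(P_j^{k-1})^2$ cover at least half of it. Let $P_j^k$ be a longest such child. Write

$$\ell_j(k)=\log|P_j^k|,\qquad d_j(k)=\ell_j(k-1)-\ell_j(k).$$

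Since $P_j^K$ has a single code, Equation 3 gives $\ell_j(K)\le\eta_j+K/2$.

There are at least $2^{d_j(k)-1}$ children, so $d_j(k)\le n_k+1$. Children of relative length at most $2^{-n-2}$ cover at most a quarter of the parent. Hence at least $2^{d_j(k)-2}$ children have relative length above $2^{-n-2}$.

Block $k$ is itself a neuron acting on translates of the parents. Applying Equation 4 to it with $\sigma=|P_i^{k-1}|$ gives

$$\ell_j(k-1)\ge\ell_i(k-1)+n+3\quad\Longrightarrow\quad d_i(k)+c\,d_j(k)\le n_k+1+3c\le n_k+3. \tag{12}$$

**Joining paths.** A *$j$-route* is a map $\gamma:\{1,\dots,K\}\to\{0,\dots,j\}$ such that

$$\Gamma(k):=\ell_0(K)+j(n+3)+\sum_{k'\ge k}d_{\gamma(k')}(k')$$

satisfies $\Gamma(1)\ge\lambda_j$ and $\Gamma(k)\ge\ell_{\gamma(k)}(k-1)$ for all $k$. The zero map is a $0$-route. Let $j\le m$ be largest such that a $j$-route $\gamma$ exists.

If $j=m$, then $\lambda_m\le\Gamma(1)\le\eta_0+K/2+m(n+3)+T+K$, and the lemma follows.

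If $j<m$, we claim that $\ell_{j+1}(k-1)\ge\ell_{\gamma(k)}(k-1)+n+3$ for every $k$. Suppose this fails at $k_0$. Then, for all $k\le k_0$,

$$\ell_{j+1}(k-1)<\sum_{k\le k'<k_0}d_{j+1}(k')+\Gamma(k_0)+n+3.$$

Replacing $\gamma(k)$ by $j+1$ for $k<k_0$ would therefore give a $(j+1)$-route, contradicting maximality.

We may now sum Equation 12 for the pairs $(\gamma(k),j+1)$ over all blocks:

$$T+3K\ge\lambda_j-\ell_0(K)-j(n+3)+c\big(\lambda_{j+1}-\ell_{j+1}(K)\big).$$

The bounds on $\ell_0(K)$ and $\ell_{j+1}(K)$ complete the proof. □

### B.6 Outliers and power laws

*Proof of Theorem 3.3.* The uniform grid on $[-R,R]$ has error at most $R^24^{-T}$. Next, let $\beta=(T+cg)/(1+c)\ge g$. Apply Lemma 4.1 with

$$s=1,\qquad S=R,\qquad l=\lfloor\beta\rfloor,\qquad k=\lfloor c(\beta-g)\rfloor.$$

Then $k\le l$ and $l+k\le T$. The error is at most $4^{-l}+4^{-g}9^{-k}\le13\cdot4^{-\beta}$. Both terms of the maximum are thus attained up to $O(1)$.

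Conversely, suppose a neuron has error $4^{-\beta}$. For $I_0=[-1,1)$ and $I_1=[-R,R)$, the definition of $p_{R,g}$ gives

$$\eta_0\le-\beta+2,\qquad\eta_1\le-\beta+g+\log R+2.$$

Lemma B.2 with $m=1$ and $n=\lceil\sqrt T\rceil$ yields

$$T+O(\sqrt T)\ge\min\{\beta+\log R,\ \beta+c(\beta-g)\}.$$

Solving for $\beta$ proves the theorem. □

*Proof of Theorem 3.4.* Implied constants may depend on $p$.

**Uniform grids.** A grid of spacing $\Delta$ incurs error $\gtrsim\min\{\Delta,1\}^2$ on $[-1,1]$. It incurs error $\gtrsim(1+2^T\Delta)^{2-\alpha}$ outside its range. A centered grid has total error $\lesssim\Delta^2+(2^T\Delta)^{2-\alpha}$. The optimal order is therefore $4^{-(1-2/\alpha)T}$.

**Paired resets.** Set $\beta=(1-2/\alpha)(1/2+(\log3)/\alpha)T$ and

$$l=k=\lfloor T/2\rfloor,\qquad s=2^{T/2-\beta},\qquad S=2^{2\beta/(\alpha-2)}.$$

Then $(S/s)^\alpha=3^T$ and $S^{2-\alpha}=4^{-\beta}$. Lemma 4.1 gives

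$$D_T(p)\lesssim s^24^{-l}+s^{-\alpha}S^29^{-k}+S^{2-\alpha}\lesssim4^{-\beta}.$$

**Upper bound on resolution.** Suppose a neuron has error $4^{-\beta}$, where we may assume $\beta>0$. Equation 3 gives $\beta\le T+O(1)$. Put

$$m=n=\lceil T^{1/3}\rceil,\qquad\Lambda=\frac{2\beta}{\alpha-2},\qquad\lambda_j=\frac{j\Lambda}{m},\qquad I_j=[0,2^{\lambda_j}).$$

Since $p\gtrsim2^{-(\alpha+1)\lambda_j}$ on $I_j$, we have $\eta_j\le-\beta+\alpha\lambda_j/2+O(1)$. Every term in the minimum of Lemma B.2 is therefore at least

$$\min_{0\le\lambda\le\Lambda}\Big[\beta+\lambda+c\big(\beta-(\alpha/2-1)\lambda\big)\Big]-O(1+\beta/m).$$

The bracket is affine in $\lambda$, with endpoint values $(1+c)\beta$ and $\alpha\beta/(\alpha-2)$. Hence

$$T+O(T^{2/3})\ge\beta\min\Big\{1+c,\ \frac{\alpha}{\alpha-2}\Big\}.$$

Since $1/(1+c)=\log_63$, this is the stated bound. Finally, $1-2/\alpha\ge\log_63$ exactly when $\alpha\ge\log36$, and $1/2+(\log3)/\alpha>1$ exactly when $\alpha<\log9$. □
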